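# Why three estimators? Joint selection of neighbors and extremes for conditional heavy-tailed distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** − Gardes and Girard choose the number $m$ of neighbors and the number $k$ of extremes by making three conditional tail-index estimators agree. As all three use the same neighbors, it is not clear why their agreement should say anything about $m$. We consider independent data on a regular design, a twice differentiable tail index with a non-zero gradient, a second-order term of power type and at least three stations. The search covers all pairs for which $k$ and $m/k$ exceed a slowly growing bound. We prove that the selected pair, rescaled to the orders that balance noise, heterogeneity and second-order bias, converges in distribution. Where the gradient is non-zero, the resulting estimates are too large by an order of $\log n$ standard deviations. A correction without tuning constant removes this factor. We determine all log-gamma estimators which make the rule work for every such model when added to the Hill and Zipf estimators. That of Gardes and Girard is one of them. With the Hill and Zipf estimators alone and at least six stations, there are Fréchet models in which the rule yields no polynomial rate.

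**Keywords** − Conditional tail index, nearest neighbor estimator, threshold selection, bandwidth selection, Brownian sheet.

**AMS Subject classifications** − 62G32, 62G05, 62E20.

## 1 Introduction

A local estimator of a conditional tail index $\gamma(t)$ depends on two integers: the number $m$ of observations retained around $t$, and the number $k$ of extremes taken among them. Without covariate only $k$ has to be chosen, and many data-driven choices come with guarantees [1, 2, 6, 8, 15]. The difference between two estimators serves as a proxy for the error in [6], and the limiting law of a minimum distance threshold is derived in [7].

Much less is known with a covariate. The limit theorems of [10, 11, 12, 16] concern deterministic tuning parameters. Li and Peng [16] show in particular that a kernel Hill estimator with a univariate covariate and bandwidth $h$ has a smoothing bias of order $h^2$ times a logarithm. Durrieu *et al.* [9] obtain rates for a data-driven threshold and also propose ways to choose the bandwidth. We know of no limit law for a jointly selected pair.

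In their study of extreme rainfalls, Gardes and Girard [11] compute three estimators at each station and retain the pair $(k,m)$ for which they are closest. A version with two estimators appears in [10]. In both papers the rule is a heuristic, and it raises a question. If $m$ is too large, all the estimators are aimed at the same wrong tail. *Why should their agreement carry information on $m$, and is there a reason to use three estimators rather than two?*

The answer lies in the shape of the pooled tail. Mixing exponential distributions produces a decreasing hazard rate, a classical fact in reliability [18]. The Pareto quantile plot of the $m$ neighbors is therefore curved, in proportion to the variance of $\gamma$ among them. Estimators with different weights react differently to this curvature, so their disagreement measures the size of the neighborhood. However, the second-order term of the tail also curves the plot, and for the Fréchet distribution it does so in the opposite direction. Two estimators can be deceived by the cancellation. Three well chosen ones cannot.

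The rule is defined in Section 2. Section 3 gives the limiting law of the selected pair, the error of the resulting estimators and its correction. Section 4 identifies the third estimators that work, and Section 5 comments on the rainfall study. All proofs are collected in Section 6.

## 2 Nearest neighbor estimators and the agreement rule

Let $E\subset\mathbb R^d$ be compact and convex, equipped with the Euclidean distance. Let $S$ be a fixed set of $N$ interior points of $E$, called stations. We observe independent positive variables $Y_1,\dots,Y_n$ at non-random points $x_1,\dots,x_n\in E$. The quantile of order $1-\alpha$ of $Y$ at $x$ is denoted by $q(\alpha,x)$.

Fix $t\in S$ and order the design points by their distance to $t$. Let $T_1\ge\dots\ge T_m$ be the ordered *logarithms* of the observations at the first $m$ points. The estimators of [11] are

$$\hat\gamma_j(t;k,m)=\sum_{i=1}^k p_j(i/k)\,i\,(T_i-T_{i+1})\Big/\sum_{i=1}^k p_j(i/k),\tag{1}$$

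where $p_j(s)=\lambda_j^{-a_j}s^{1/\lambda_j-1}(-\log s)^{a_j-1}/\Gamma(a_j)$ is a log-gamma density with $a_j\ge1$ and $0<\lambda_j\le1$. The associated extreme quantile estimators are given by

$$\log\hat q_j(\alpha,t;k,m)=T_k+\hat\gamma_j(t;k,m)\log\{k/(m\alpha)\}.$$

We take $(a_1,\lambda_1)=(1,1)$, the Hill estimator, and $(a_2,\lambda_2)=(2,1)$, the Zipf estimator. The pair $(a_3,\lambda_3)=(a,\lambda)$ is left free. In [11] it is $a_\pi\approx2.19$, $\lambda_\pi=4/(1+2a_\pi)$.

For an array $z=(z_{t,j})$, set $\|z\|=\max_{t\in S}\max_{j,j'}|z_{t,j}-z_{t,j'}|$. This is a norm of the vector of the $2N$ differences $z_{t,2}-z_{t,1}$, $z_{t,3}-z_{t,1}$, with which the array is identified under the sign $\|\cdot\|$. The agreement rule is

$$(\hat k,\hat m)\in\mathop{\rm argmin}_{\tau_n\le k\le m/\tau_n,\ m\le n}D_n(k,m),\qquad D_n(k,m)=\big\|(\hat\gamma_j(t;k,m))_{t,j}\big\|.\tag{2}$$

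The sequence $\tau_n$ only makes $k$ intermediate and has no effect on the limits. The neighborhood may be the whole sample.

## 3 Asymptotic results

Our first three conditions describe the conditional tail.

**(A.1)** There are $C^2$ functions $\gamma>0$ and $b$ on $E$, continuous functions $\Delta(\cdot,x)$ and a constant $u_0$ such that

$$\log q(e^{-u},x)=b(x)+\gamma(x)u-\int_u^\infty\Delta(e^v,x)\,dv,\qquad u\ge u_0,\ x\in E.\tag{3}$$

**(A.2)** There are Lipschitz functions $\rho<0$ and $\beta$, and $\eta>0$, such that $\Delta(v,x)=v^{\rho(x)}(\beta(x)+O(v^{-\eta}))$ as $v\to\infty$, uniformly on $E$.

**(A.3)** $\nabla\gamma(t)\neq0$ at some station. With $r=\min_{t\in S}|\rho(t)|$, $\beta(t)\ne0$ at some station where $\rho(t)=-r$.

For example, the Fréchet model $F(y,x)=\exp(-y^{-1/\gamma(x)})$ has $b=0$, $\rho=-1$ and $\beta=\gamma/2$. The design is supposed to be regular in the following sense.

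**(A.4)** There are a positive Lipschitz density $f$ on $E$ and a constant $C$ such that, for every intersection $A$ of a ball and a half-space (open or closed), with $n_A=n\int_{A\cap E}f$,

$$|\#\{i:x_i\in A\}-n_A|\le C\{(n_A\log n)^{1/2}+\log n\}.$$

By the Vapnik–Chervonenkis relative deviation inequalities, almost every i.i.d. sample from $f$ satisfies (A.4). The last two conditions concern the rule itself.

**(B)** $\log\tau_n/\log\log n\to\infty$ and $\log\tau_n/\log n\to0$.

**(C)** $(a,\lambda)\notin\{(1,1),(2,1)\}$ and $(a-1)(a\lambda-2)\{a(a+1)\lambda^2-4a\lambda+2\}\ge0$.

Section 4 shows that $(a_\pi,\lambda_\pi)$ satisfies (C). Introduce

$$\varepsilon_n=n^{-1/(2+1/r+d/2)},\qquad k_n^*=\varepsilon_n^{-2},\qquad m_n^*=\varepsilon_n^{-2-1/r}.\tag{4}$$

At $(k_n^*,m_n^*)$, the noise $k^{-1/2}$, the squared radius $(m/n)^{2/d}$ and the second-order term $(k/m)^r$ all equal $\varepsilon_n$. With $v_d$ the volume of the unit ball, let

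$$\sigma(t)=\frac{|\nabla\gamma(t)|^2}{(d+2)\,\gamma(t)\,(v_df(t))^{2/d}}.\tag{5}$$

Put $g_j(s)=sp_j(s)$ and $\mathcal L_j\varphi=\int_0^1g_j'(s)\varphi(s)\,ds-g_j(1)\varphi(1)$. Given independent Brownian sheets $W_t$, $t\in S$, define for $\kappa,\mu>0$

$$G_{t,j}(\kappa,\mu)=\kappa^{-1}\mathcal L_j\big(s\mapsto s^{-1}W_t(s\kappa/\mu,\mu)\big),\tag{6}$$

$$\phi_{t,j}(\kappa,\mu)=\sigma(t)\mu^{2/d}a_j\lambda_j+\beta(t)\,\mathbb I\{\rho(t)=-r\}\,(\kappa/\mu)^r(1+\lambda_jr)^{-a_j}.$$

Finally, let $X=(\gamma(t)G_{t,j})_{t,j}$ and $\Phi=\|X+\phi\|$.

**Theorem 1.** *Suppose (A.1)–(A.4), (B) and (C) hold.*

*(i) If $N\ge3$, then $\Phi$ has almost surely a unique minimizer on $(0,\infty)^2$, and $(\hat k/k_n^*,\hat m/m_n^*)$ converges to it in distribution.*

*(ii) If $N\geq1$ and the search in (2) is restricted to powers of two, then $\log(\hat k/k_n^*)$ and $\log(\hat m/m_n^*)$ are $O_{\rm P}(1)$.*

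The rule thus finds both orders in (4) without estimating $\rho$, $\beta$ or $\nabla\gamma$. By (ii), it can also be run at a single station satisfying (A.3).

Write $\hat\gamma_j(t)$ and $\hat q_j(\alpha,t)$ for the estimators at $(\hat k,\hat m)$, and mark with a prime those at $(\lfloor2^{-d}\hat k\rfloor,\lfloor2^{-d}\hat m\rfloor)$. Following the generalized jackknife of [19], set

$$\tilde\gamma_j=(4\hat\gamma_j'-\hat\gamma_j)/3,\qquad\log\tilde q_j=(4\log\hat q_j'-\log\hat q_j)/3.$$

**Theorem 2.** *In either case of Theorem 1, let $\hat\mu=\hat m/m_n^*$, $L_n=\log(m_n^*/k_n^*)$ and $0<\alpha_n\le k_n^*/m_n^*$. For all $t\in S$ and $j\in\{1,2,3\}$,*

$$\hat\gamma_j(t)-\gamma(t)=\sigma(t)\hat\mu^{2/d}\varepsilon_nL_n+O_{\rm P}(\varepsilon_n),\tag{7}$$

$$\log\frac{\hat q_j(\alpha_n,t)}{q(\alpha_n,t)}=\sigma(t)\hat\mu^{2/d}\varepsilon_nL_n\Big(\log\frac1{\alpha_n}-\frac{L_n}2\Big)+O_{\rm P}\Big(\varepsilon_n\log\frac1{\alpha_n}\Big),\tag{8}$$

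*whereas*

$$\tilde\gamma_j(t)-\gamma(t)=O_{\rm P}(\varepsilon_n),\qquad\log\frac{\tilde q_j(\alpha_n,t)}{q(\alpha_n,t)}=O_{\rm P}\Big(\varepsilon_n\log\frac1{\alpha_n}\Big).$$

Here $L_n$ is proportional to $\log n$. At a station where $\nabla\gamma\ne0$, the three estimators therefore agree on a value which is too large, with probability tending to one. The coverage of any interval $\hat\gamma_j(t)(1\pm C\hat k^{-1/2})$ tends to zero there, and return levels are overestimated too.

The corrected estimator $\tilde\gamma_j$ is data-driven and has rate $\varepsilon_n$ with no logarithmic factor. Formally, the exponent in (4) reduces to that of Hall and Welsh [13] when $d=0$, and to that of Stone [20] for twice differentiable functions when $r=\infty$. For a Fréchet model with $d=3$ and $\nabla\gamma(t)\neq0$, the rate is $n^{-2/9}$. The conditions of [11, Theorem 1] only allow rates slower than $n^{-1/15}$ in this model.

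## 4 Choice of the third estimator

### 4.1 The estimator of Gardes and Girard

In the drift $\phi$, heterogeneity acts through $a_j\lambda_j$ and the second-order term through $(1+\lambda_jr)^{-a_j}$. Condition (C) says that the two effects cannot cancel.

**Proposition 1.** *The three points $(a_j\lambda_j,(1+\lambda_jr)^{-a_j})$ are non-collinear for every $r>0$ if and only if (C) holds. This is the case whenever $1<a\lambda<2$.*

Since $a_\pi\lambda_\pi=4a_\pi/(1+2a_\pi)\in(1,2)$, Theorems 1 and 2 apply to the triple of [11].

### 4.2 Hill and Zipf estimators alone

Taking $(a,\lambda)=(1,1)$ in (2) gives the nearest neighbor version of the rule of [10].

**Theorem 3.** *Let $(a,\lambda)=(1,1)$ and $N\ge6$. Suppose (B) holds, and (A.4) holds with $f$ constant. Consider a Fréchet model whose $C^2$ tail index equals $\gamma_0+\langle e,x-t\rangle$ near each station $t$, with the same $\gamma_0>0$ and $e\ne0$ for all stations. For every $\delta>0$, with probability tending to one,*

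$$\hat k\ge n^{1-\delta}\quad\text{and}\quad\hat\gamma_j(t)-\gamma(t)\ge n^{-\delta}\ \text{ for all }t\in S,\ j=1,2.$$

In the same model, adding the third estimator of [11] brings the error down to $O_{\rm P}(n^{-2/(6+d)}\log n)$.

### 4.3 Other log-gamma weights

Not every third estimator will do. For instance, $(a,\lambda)=(3,0.7)$ violates (C).

**Theorem 4.** *Suppose $N\ge3$, (A.4) and (B) hold, and $(a,\lambda)\notin\{(1,1),(2,1)\}$ violates (C). Let $r>0$ make the points of Proposition 1 collinear. Consider any model satisfying (A.1) and (A.2) with $\rho(t)=-r$, $\sigma(t)>0$ and $\beta(t)=\beta_0\sigma(t)$ on $S$, for some $\beta_0>0$. Then, for some $c>0$ and with probability tending to one, $\hat\gamma_j(t)-\gamma(t)\ge n^c\varepsilon_n$ for all $t\in S$ and all $j$.*

Such models exist: take $\gamma$ positive, affine and non-constant, $b=0$ and $\Delta(v,x)=\sigma(x)v^{-r}$.

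### 4.4 Discussion

For three distinct estimators and $N\ge3$, condition (C) is thus necessary and sufficient for the rate $\varepsilon_n\log n$ to hold in every model satisfying (A.1)–(A.4). The models of Theorems 3 and 4 are special, because the cancellation must occur at all stations at once.

All our statements concern a fixed model. We make no minimax claim, and uniform adaptation is known to have a cost even without covariate [2]. The search over all pairs with $N\le2$ is not treated.

## 5 Comments on the rainfall study

Our results assume independent observations and a design that becomes dense. They do not apply literally to the 142 fixed raingauges of [11]. Besides, the value $\hat m/n=55\%$ found there is far from the regime $\hat m/n\to0$ of Theorem 1. The results nevertheless suggest two lessons. First, the third estimator, which was designed to trade bias against variance, also protects the selection step. Second, close agreement should not be read as an error bar. Comparing $\hat q_j$ with $\tilde q_j$ is a simple way to look for a shared error.

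## 6 Proofs

Five lemmas are stated in paragraph 6.1, used in paragraph 6.2 and proved in paragraph 6.3. Conditions (A.1)–(A.4) and (B) are in force throughout. The letters $c,C$ denote positive constants which do not depend on $n,k,m$ and may change from line to line. All $O(\cdot)$ terms are uniform in the same sense, and "w.h.p." means with probability tending to one. We write $\varepsilon=\varepsilon_n$ and

$$H=(m/n)^{2/d},\quad R=(k/m)^r,\quad L=\log(m/k),\quad w=\min(k,m/k,n/m).$$

A candidate pair in (2) is called *local* if $n/m\ge\tau_n^\zeta$. The constant $\zeta\in(0,1)$ is arbitrary in Lemmas 1–3 and is fixed in Lemma 4. For local pairs $w\ge\tau_n^\zeta$. By (B), **any power of $\log n$ can therefore be absorbed in a factor $w^{-c}$**.

Given $t$ and $m$, relabel the neighbors as $x_1,\dots,x_m$ in order of distance. Let $\bar F_i(y)=\mathbb P(\log Y_i>y)$, and define the pooled log-quantile function $Q$ by

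$$\frac1m\sum_{i\le m}\bar F_i(Q(u))=e^{-u}.$$

By (A.1) and (A.2), the hazard rates of the $\bar F_i$ are bounded above and below beyond a fixed point. Hence $c\le Q'(u)\le C$ and $cu\le Q(u)\le Cu$ for large $u$. The deterministic counterpart of (1) is

$$\bar\gamma_j(t;k,m)=\mathcal L_j\big(s\mapsto Q(L-\log s)\big)=\int_0^1p_j(s)Q'(L-\log s)\,ds.\tag{9}$$

### 6.1 Preliminary results

The first lemma describes the neighbors.

**Lemma 1.** *For a local pair, define $h$ by $nf(t)v_dh^d=m$, and let $e_m=h+(\log n/m)^{1/2}$. The neighbors lie in $B(t,2h)$. Let $e$ be a unit vector and let $\varphi$ have total variation $\|\varphi\|_{TV}$ on $[-2h,2h]$. The mean of $\varphi(\langle e,x-t\rangle)$ over the neighbors differs from its uniform mean over $B(t,h)$ by $O(e_m\|\varphi\|_{TV})$. If $f$ is constant, the term $h$ can be dropped from $e_m$.*

The next one quantifies the curvature of the pooled tail. In its statement and proof, $\gamma,b,\beta,\rho,\sigma$ are evaluated at $t$ unless otherwise indicated.

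**Lemma 2.** *For local pairs, $i\le m$ and $L-1\le u\le3\log n$,*

$$\bar F_i(Q(u))=e^{-u}(1+O(w^{-c})),\qquad Q'(u)=\gamma+O(w^{-c}),\tag{10}$$

$$Q'(u)=\gamma^\circ+\sigma H(u-L)+\beta e^{\rho u}+O(w^{-c}(H+R)),\tag{11}$$

*where $\gamma^\circ=\gamma^\circ(t;k,m)$ does not depend on $u$. Moreover,*

$$\begin{aligned}\gamma^\circ&=\gamma+\sigma HL+O(H+k^{-1/2}),\\ Q(L)&=b+\gamma L+\tfrac12\sigma HL^2+O((H+R+k^{-1/2})L).\end{aligned}\tag{12}$$

The third lemma controls the noise simultaneously in $k$ and $m$.

**Lemma 3.** *On a suitable probability space, w.h.p., for all stations and all candidate pairs,*

$$|\hat\gamma_j-\bar\gamma_j|+|T_k-Q(L)|\le C(\log n/k)^{1/2},\tag{13}$$

*and, for all stations and all local pairs,*

$$\hat\gamma_j(t;k,m)-\bar\gamma_j(t;k,m)=\gamma(t)G_{t,j}(k,m)+O(k^{-1/2}w^{-c}).\tag{14}$$

The fourth shows that very large neighborhoods are rejected.

**Lemma 4.** *There are $\zeta\in(0,1)$ and $c>0$ such that, w.h.p., $D_n\ge c/\tau_n$ at every non-local candidate pair.*

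The last one gathers properties of the Gaussian field. Part (iii) is a covering argument of the kind used in [17].

**Lemma 5.** *(i) For all $k_0,m_0>0$, the field $k_0^{1/2}G(k_0\,\cdot,m_0\,\cdot)$ has the law of $G$. On $I=[1,2]^2$, $\mathbb E|G(z)-G(z')|^2\le C|z-z'|$.*

*(ii) If $j$ ranges over distinct weights and $z\neq z'$, the vector $(G_{t,j}(z),G_{t,j}(z'))_{t,j}$ has a non-singular covariance matrix.*

*(iii) Let $\tilde X$ be a fixed linear image of $G$, of dimension at least 5, with non-singular covariance at each point of $I$. For all $\delta>0$ and every deterministic $M$-Lipschitz function $\varphi$,*

$$\mathbb P\big(\inf_I|\tilde X+\varphi|\le\delta\big)\le C(1+M)^2\delta^{1/3}.$$

### 6.2 Proofs of main results

**Proof of Proposition 1** − Put $\nu=a\lambda\geq\lambda$. The points are collinear if and only if

$$(1+r)^2(1+\lambda r)^{-a}=1+(2-\nu)r.$$

This can only happen on the interval $(0,r_0)$ where the right-hand side is positive. There it reads $\chi(r)=0$, where

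$$\chi(r)=2\log(1+r)-a\log(1+\lambda r)-\log(1+(2-\nu)r).$$

We have $\chi(0)=0$ and

$$\chi'(r)=\frac{r(A+Br)}{(1+r)(1+\lambda r)(1+(2-\nu)r)},$$

with $A=\nu^2+\nu\lambda-4\nu+2$ and $B=(\nu-2)(\nu-\lambda)$. The case $A=B=0$ occurs exactly for the Hill and Zipf weights. Condition (C) therefore means that $AB\ge0$ and $(A,B)\ne(0,0)$. Under this condition, $\chi$ is strictly monotone and has no positive root.

Suppose now that $AB<0$. Near $0$, $\chi$ has the sign of $A$. If $B<0$, then $a>1$, $r_0=\infty$ and $\chi(r)\sim(1-a)\log r\to-\infty$. If $B>0$, then $\nu>2$ and $\chi\to+\infty$ at $r_0<\infty$. In both cases $\chi$ has a positive root.

Finally, if $1<\nu<2$, then $B<0$ and $A=(\nu-1)(\nu-2)+\nu(\lambda-1)<0$. ∎

The theorems all rest on the following expansion.

**Proposition 2.** *For local pairs,*

$$\bar\gamma_j=\gamma^\circ+\sigma(t)Ha_j\lambda_j+\beta(t)\Big(\frac mk\Big)^{\rho(t)}(1-\lambda_j\rho(t))^{-a_j}+O\big(w^{-c}(k^{-1/2}+H+R)\big).\tag{15}$$

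*If $\sigma(t)>0$, $\beta(t)>0$ and $\rho(t)=-r$, then w.h.p., for all local pairs,*

$$k^{1/2}(H+R)>\log n\ \Longrightarrow\ \hat\gamma_j(t;k,m)-\gamma(t)\ge c(H+R).\tag{16}$$

**Proof of Proposition 2** − Under the density $p_j$, the variable $-\log s$ is gamma distributed with shape $a_j$ and scale $\lambda_j$. Insert (11) in (9) for $s\ge n^{-2}$. The range $s<n^{-2}$ contributes $O(1/n)$, and (15) follows. Then (16) follows from (12), (13) and (15), since $L\ge\log\tau_n\to\infty$. ∎

**Proof of Theorem 1** − We prove (i) in three steps, and then (ii).

*Step 1: reduction to blocks.* Write $k=\kappa k_n^*$ and $m=\mu m_n^*$, so that $k^{-1/2}=\varepsilon\kappa^{-1/2}$, $H=\varepsilon\mu^{2/d}$ and $R=\varepsilon(\kappa/\mu)^r$. The term $\gamma^\circ$ does not depend on $j$ and disappears from $D_n$. By (14) and (15), w.h.p., for all local pairs,

$$D_n/\varepsilon=\|X_n+\phi_n\|(\kappa,\mu)+O\big(w^{-c}(\kappa^{-1/2}+\mu^{2/d}+(\kappa/\mu)^r)\big).\tag{17}$$

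Here $X_n$ has the law of $X$, by Lemma 5(i), and

$$\phi_{n,t,j}=\sigma(t)\mu^{2/d}a_j\lambda_j+\beta(t)\varepsilon^{-1}(m/k)^{\rho(t)}(1-\lambda_j\rho(t))^{-a_j}$$

converges to $\phi_{t,j}$ locally uniformly. In particular, $\min D_n=O_{\rm P}(\varepsilon)$. By Lemma 4 and (B), the selected pair is local w.h.p.

Cover the local pairs by $O(\log^2n)$ blocks $I_{il}=[2^i,2^{i+1}]\times[2^l,2^{l+1}]$ of the $(\kappa,\mu)$-plane. Map each block onto $I$ and multiply (17) by $2^{i/2}$. The Gaussian term then has the law of $X$ on $I$. Set

$$M=M_{il}=2^{i/2}\big(2^{2l/d}+2^{(i-l)r}\big),$$

which is of the order of $k^{1/2}(H+R)$ on the block. Since $(m/k)^{\rho(t)}\le R$, the rescaled drift is $CM$-Lipschitz. If a local pair of $I_{il}$ satisfies (17) and $D_n\le\Theta\varepsilon$, then the event

$$\mathcal E_{il}=\Big\{\inf_{I_{il}}2^{i/2}\|X_n+\phi_n\|\le\Theta2^{i/2}+Cw^{-c}(1+M)\Big\}\tag{18}$$

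occurs. In (18), $w$ may be taken at any local pair of the block, since it varies there by a bounded factor. As $2N\ge5$, Lemma 5 gives

$$\mathbb P(\mathcal E_{il})\le C(1+M)^3\big(\Theta2^{i/2}+w^{-c}\big)^{1/3},\tag{19}$$

with $C$ independent of $\Theta$. So far we have only used that the three weights are distinct.

*Step 2: tightness.* Fix $\Theta$ and let $\eta_n=\tau_n^{-c\zeta}$, an upper bound for $w^{-c}$. By Proposition 1, the two drift vectors at each station are linearly independent modulo constants. The disagreement in $\phi_n$ at $t$ is therefore at least

$$c\{\sigma(t)\mu^{2/d}+|\beta(t)|\varepsilon^{-1}(m/k)^{\rho(t)}\}.$$

Taking the maximum over $S$ and using (A.3), we get $2^{i/2}\|\phi_n\|\ge c_1M$ on $I_{il}$. When the threshold in (18) is at most $c_1M/2$, Fernique's inequality yields

$$\mathbb P(\mathcal E_{il})\le\mathbb P\big(\sup_I\|X\|\ge c_1M/2\big)\le Ce^{-cM^2}.\tag{20}$$

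If $i\ge0$, then $2^{-i/2}M\ge2^{c(|i|+|l|)}$. For large $n$, (20) thus applies outside a fixed finite set of blocks, and these bounds are summable.

If $i<0$, then (20) applies for large $n$ as soon as $M\ge4\Theta/c_1+1$. It therefore holds for all $M$, with a constant depending on $\Theta$. Its geometric mean with (19) gives

$$\mathbb P(\mathcal E_{il})\le C_\Theta\big(2^{i/12}+\eta_n^{1/6}\big)e^{-cM_{il}^2}.$$

For fixed $i<0$, $M_{il}$ exceeds 1 and grows geometrically once $l>d|i|/4$ or $l<-|i|(1+1/(2r))$. Hence $\sum_le^{-cM_{il}^2}\le C|i|$, and the terms in $2^{i/12}$ form a convergent series which does not depend on $n$. The terms in $\eta_n^{1/6}$ add up to $O(\eta_n^{1/6}\log^2n)=o(1)$. Consequently,

$$\lim_{K\to\infty}\limsup_{n\to\infty}\sum_{|i|+|l|>K}\mathbb P(\mathcal E_{il})=0.$$

Since $\min D_n=O_{\rm P}(\varepsilon)$, the pair $(\hat k/k_n^*,\hat m/m_n^*)$ is tight in $(0,\infty)^2$.

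*Step 3: the limit.* The bounds above hold for $\Phi$ on every block, with $w^{-c}$ and $\eta_n$ replaced by $0$. By the Borel–Cantelli lemma, the sublevel sets of $\Phi$ are almost surely compact. Its minimum $\Phi_0$ is thus attained, and it is positive by Lemma 5(iii).

For uniqueness we use a perturbation argument in the spirit of [4]. Let $\mathcal H_0$ be a countable dense subset of the Cameron–Martin space of $X$. By Lemma 5(ii), the values of the elements of $\mathcal H_0$ at any two distinct points approximate any pair of vectors. Suppose a path has two minimizers $z\ne z'$. There are then $\chi\in\mathcal H_0$ and closed rectangles $I'\ni z$, $I''\ni z'$ with rational corners such that

$$\|\chi-(X+\phi)\|\le\Phi_0/4\ \text{ on }I',\qquad\|\chi\|\le\Phi_0/4\ \text{ on }I''.$$

For $|s|<1$, the difference

$$\min_{I'}\|X+\phi+s\chi\|-\min_{I''}\|X+\phi+s\chi\|$$

lies within $|s|\Phi_0/2$ of $s\Phi_0$. Its only zero in $(-1,1)$ is therefore $s=0$. For fixed $(\chi,I',I'')$, the Borel set of paths with this last property meets every line of direction $\chi$ in a countable set. By the Fubini and Cameron–Martin theorems, it is a null set. A countable union over $(\chi,I',I'')$ proves uniqueness.

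On compact sets, the rescaled candidates become dense and, by (17), $D_n/\varepsilon-\|X_n+\phi\|\to0$ uniformly in probability. With tightness and uniqueness, the argmin theorem gives (i).

For (ii), each block contains at most four candidates, and $I_{00}$ contains at least one. Bounding the Gaussian density at each candidate gives (19) for every $N\ge1$. Steps 1 and 2 are otherwise unchanged. ∎

**Proof of Theorem 2** − Let $(\kappa,\mu)$ range over a compact subset of $(0,\infty)^2$. By (12), (14) and (15), uniformly on this set,

$$\hat\gamma_j(t;k,m)-\gamma(t)=\sigma(t)HL+O_{\rm P}(\varepsilon).$$

Put $\ell=\log(1/\alpha_n)\ge L_n$. We have $\log\hat q_j=T_k+\hat\gamma_j(\ell-L)$, while (3) gives $\log q(\alpha_n,t)=b(t)+\gamma(t)\ell+O(\varepsilon)$. Using (12) and (13), again uniformly,

$$\log(\hat q_j/q)=\sigma(t)HL(\ell-L/2)+O_{\rm P}(\varepsilon\ell).$$

Since $H=\varepsilon\mu^{2/d}$ and $L=L_n+O(1)$, tightness gives (7) and (8). Passing to $(\lfloor2^{-d}k\rfloor,\lfloor2^{-d}m\rfloor)$ multiplies $H$ by $1/4+O(1/m)$ and changes $L$ by $O(1/k)$. The leading terms therefore cancel in $\tilde\gamma_j$ and $\log\tilde q_j$. ∎

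**Proof of Theorem 3** − Consider a local pair and $0<y\le C\log n$. On $B(t,2h)$, the survival probability $1-\exp(-e^{-y/\gamma(x)})$ is a monotone function of $\langle e,x-t\rangle$. This function is the same at all stations and varies by a bounded factor. By Lemma 1, the pooled survival functions of two stations agree up to a factor $1+O((\log n/m)^{1/2})$. As $Q'$ is bounded, their functions $Q$ differ by $O((\log n/m)^{1/2})$ on $[L,3\log n]$. The first form of (9) then gives

$$\bar\gamma_j(t;k,m)-\bar\gamma_j(t';k,m)=O(k^{-1/2}w^{-c}),\qquad t,t'\in S.\tag{21}$$

Fix a station $t_0$ and $0<\delta<1/30$, and let $m=\lfloor n^{1-\delta}\rfloor$. By (15), at $t_0$,

$$\bar\gamma_2-\bar\gamma_1=\sigma H-\frac{\beta k}{4m}+O\big(w^{-c}(k^{-1/2}+H+k/m)\big).$$

For large $n$, this is positive at $k=\lfloor2\sigma Hm/\beta\rfloor$ and negative at $k=\lfloor8\sigma Hm/\beta\rfloor$. By the first form of (9), increasing $k$ by one changes it by $O(1/k)$. It is thus $O(1/k)$ at some intermediate $k\ge cn^{1-3\delta}$. From (13) and (21), $\min D_n\le n^{-1/2+2\delta}$ w.h.p. In particular, the selected pair is local.

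Suppose that a local pair with $k\le n^{1-6\delta}$ satisfies $D_n\le n^{-1/2+2\delta}$. Subtract the difference $\hat\gamma_2-\hat\gamma_1$ at $t_0$ from those at the other stations. By (14) and (21), the vector

$$k^{1/2}\big(G_{t,2}-G_{t,1}-G_{t_0,2}+G_{t_0,1}\big)_{t\ne t_0}(k,m)$$

is $O(n^{-\delta}+\tau_n^{-c})$. This Gaussian vector is non-singular and has dimension $N-1\ge5$. Lemma 5(iii) with $\varphi=0$, applied on each of the $O(\log^2n)$ blocks, shows that w.h.p. there is no such pair.

Hence $\hat m\geq\hat k>n^{1-6\delta}$ w.h.p. At the selected pair, $H\ge n^{-12\delta}$ and $k^{1/2}H\ge n^{1/2-15\delta}>\log n$. By (16), the errors are at least $cn^{-12\delta}$. As $\delta$ is arbitrarily small, the theorem follows. ∎

**Proof of Theorem 4** − If $H=\beta_0r(1+r)^{-2}R$, the drift in (15) is the same for $j=1$ and $j=2$ at every station. By collinearity, it is also the same for $j=3$. Choose real $k,m$ satisfying this relation and $R=n^\delta\varepsilon$, and round them down. Rounding changes the drift by $O(R/k)$. The identity

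$$\kappa=(H/\varepsilon)^{d/2}(R/\varepsilon)^{1/r}\tag{22}$$

shows that $\kappa$ is of order $n^{\delta p}$, where $p=d/2+1/r$. As long as $n^\delta\le\varepsilon^{-1/2}$, we have $w\ge n^c$ with $c$ independent of $\delta$. By (13) and (15), w.h.p. at this pair,

$$D_n\le C\varepsilon\big(n^{-\delta p/2}\log n+n^{\delta-c}\big).$$

Taking $\delta$ small, we obtain $\min D_n\le n^{-c_1}\varepsilon$ w.h.p., for some $c_1>0$. The selected pair is therefore local.

Now use (19) with $\Theta=n^{-c_1}$. Put $\varrho=(H+R)/\varepsilon$ and $M'=k^{1/2}(H+R)=\kappa^{1/2}\varrho$. By (22), $\kappa\le\varrho^p$. This implies both $M'\le\varrho^{1+p/2}$ and $\kappa^{1/2}\le1+M'$. For the block of a given local pair, (19) thus becomes

$$\mathbb P(\mathcal E_{il})\le C(1+M')^4(n^{-c_1}+w^{-c})^{1/3}.$$

If $M'\le\log n$, this bound is smaller than any negative power of $\log n$. Suppose next that $M'>\log n$ and $\varrho\le n^{c_2}\leq\varepsilon^{-1/2}$. Then $H+R\le\varepsilon^{1/2}$ and $k\ge(H+R)^{-2}$, so that $w\ge n^c$ with $c$ independent of $c_2$. For $c_2$ small enough, the bound is a negative power of $n$.

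Summing over the $O(\log^2n)$ blocks, we find that w.h.p. the selected pair has $M'>\log n$ and $\varrho>n^{c_2}$. It remains to apply (16). ∎

### 6.3 Proofs of auxiliary results

**Proof of Lemma 1** − By (A.4) and the Lipschitz property of $f$, for every half-space $\Pi$, the number of design points in $\Pi\cap B(t,h)$ is

$$m\Big\{\frac{{\rm vol}(\Pi\cap B(t,h))}{{\rm vol}\,B(t,h)}+O(e_m)\Big\}.$$

The term $h$ in $e_m$ comes only from the variation of $f$. In particular, $B(t,h)$ contains $m(1+O(e_m))$ points. Likewise, $B(t,2h)$ contains more than $m$ points. The set of neighbors and the set of design points in $B(t,h)$ are nested, so they differ by $O(me_m)$ points. The two distribution functions of $\langle e,x-t\rangle$ are thus uniformly within $O(e_m)$. An integration by parts concludes. ∎

**Proof of Lemma 2** − Write $\theta_i=1/\gamma(x_i)$, $b_i=b(x_i)$ and $\bar F_i=e^{-u_i}$. For large $y$, (3) gives

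$$u_i(y)=\theta_i(y-b_i)+O(e^{\rho(x_i)u_i}),\qquad u_i'(y)=\frac1{\gamma(x_i)+\Delta(e^{u_i},x_i)}.\tag{23}$$

Differentiating the definition of $Q$, we get

$$\frac1{Q'(u)}=\frac{\sum_i\bar F_i(y)u_i'(y)}{\sum_i\bar F_i(y)}\quad\text{at }y=Q(u).\tag{24}$$

Introduce $\Lambda(y)=-\log\big(m^{-1}\sum_ie^{-\theta_i(y-b_i)}\big)$ and the probability weights $\pi_i(y)\propto e^{-\theta_i(y-b_i)}$. Then

$$\Lambda'(y)=\sum_i\pi_i\theta_i,\qquad-\Lambda''(y)=V(y):=\min_{v}\sum_i\pi_i(\theta_i-v)^2.\tag{25}$$

Relations (23)–(25) hold for all candidate pairs.

Consider now a local pair, and let $\theta=1/\gamma(t)$ and $y=Q(u)=O(\log n)$. Since $h\log n=O(w^{-c})$, (23) shows that $u_i(y)=\theta(y-b)+O(w^{-c})$ for all $i$. As $e^{-u}$ is the mean of the $e^{-u_i}$, it follows that

$$u_i(y)=u+O(w^{-c}),\qquad Q(u)=b+\gamma u+O(w^{-c}).$$

Together with (23) and (24), this proves (10). By (A.2),

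$$u_i'(y)=\theta_i-\theta^2e^{\rho u}(\beta+O(w^{-c})).$$

The normalized weights in (24) are $\pi_i(1+O(e^{\rho u}))$. Both systems of weights sum to one, and $\theta_i-\theta=O(h)$. Replacing one system by the other thus changes the mean of the $\theta_i$ by $O(he^{\rho u})$. Inverting (24), we obtain

$$Q'(u)=1/\Lambda'(Q(u))+e^{\rho u}(\beta+O(w^{-c})).\tag{26}$$

By Lemma 1, the vectors $x_i-t$ have mean $O(he_m)$ and covariance matrix $h^2\{{\rm Id}/(d+2)+O(e_m)\}$. By Taylor's formula, a $C^2$ function $\varphi$ therefore has mean $\varphi(t)+O(H+k^{-1/2})$ over the neighbors, and variance $h^2\{|\nabla\varphi(t)|^2/(d+2)+O(w^{-c})\}$. For $0\le y\le C\log n$, we also have $\pi_i(y)=(1+O(w^{-c}))/m$. Hence

$$\Lambda(0)=-\theta b+O(H+k^{-1/2}),\qquad\Lambda'(0)=\theta+O(H+k^{-1/2}),$$

$$V(y)=\theta^3H(\sigma+O(w^{-c})).$$

In particular, $(1/\Lambda')'=V/\Lambda'^2=\theta H(\sigma+O(w^{-c}))$. Set $\gamma^\circ=1/\Lambda'(Q(L))$. Integrating from $Q(L)$ to $Q(u)$ and using (26) gives (11). Integrating from $0$ to $Q(L)$ gives the first part of (12).

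Finally, $L=\Lambda(Q(L))+O(R)$ by (23), while

$$\Lambda(y)=\theta(y-b)-\tfrac12\theta^3\sigma Hy^2+O\big((H+k^{-1/2})(1+y)\big).$$

Substituting $Q(L)=\gamma L+O(1)$ in the quadratic term gives the second part of (12). ∎

**Proof of Lemma 3** − *Linearization.* The function $p_j$ is monotone or unimodal, and is bounded by $C(1+|\log s|)^{a_j-1}$. Hence $k^{-1}\sum_ip_j(i/k)=1+O(k^{-1}\log^{a_j}n)$. By Abel summation, the numerator of (1) is $k\,\mathcal L_j(s\mapsto T_{\lfloor ks\rfloor+1})$. It is therefore enough to study $\mathcal L_j\Omega$, where

$$\Omega(s)=T_{\lfloor ks\rfloor+1}-Q(L-\log s).$$

Note that $g_j'$ is integrable on $(0,1)$ and is $O(|\log s|^{a_j-1})$ near $0$.

For $0<s\le2$, let $J(s)=\#\{i\le m:\log Y_i>Q(L-\log s)\}$, and let $J(0)=0$. Then $\mathbb EJ(s)=ks$, and each increment of $J$ is a sum of independent indicators. Put $\xi(s)=J(s)/k-s$. Apply Bernstein's inequality at the multiples of $1/k$, take a union bound over polynomially many events, and use the monotonicity of $J$. W.h.p., for all $t,k,m$ and all $s,s'\in[0,2]$,

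$$|\xi(s)-\xi(s')|\le C\big\{(|s-s'|\log n/k)^{1/2}+\log n/k\big\}.\tag{27}$$

Since $\mathbb EJ(n^{-4})\le n^{-3}$, w.h.p. we also have $J(n^{-4})=0$ for all $t,k,m$.

Let $s_0=k^{-3/4}$. For $s<s_0$, $\Omega(s)=O(\log n+|\log s|)$, so this range contributes $O(k^{-3/4}\log^{a_j}n)$ to $\mathcal L_j\Omega$. For $s_0\le s\le1$, write $T_{\lfloor ks\rfloor+1}=Q(L-\log\hat s)$. There are almost surely no ties in this part of the sample, so $J(\hat s)=\lfloor ks\rfloor$. That is,

$$\hat s-s=-\xi(\hat s)+O(1/k).$$

As $ks/\log n\to\infty$, (27) gives $\hat s\in[s/2,2s]$ and $|\hat s-s|\le C(s\log n/k)^{1/2}$. Since $Q'$ is bounded, $|\Omega(s)|\le C(\log n/(ks))^{1/2}$. Applying $\mathcal L_j$ gives the first bound in (13). Taking $s=1-1/k$ gives the second.

A further use of (27) gives $\xi(\hat s)=\xi(s)+O(k^{-3/4}\log n)$. For local pairs, (10) shows that $\Omega(s)=-(\gamma(t)+O(w^{-c}))\log(\hat s/s)$. Expanding the logarithm,

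$$s\,\Omega(s)=\gamma(t)\xi(s)+O(k^{-1/2}w^{-c}),\qquad s_0\le s\le1.\tag{28}$$

*Coupling.* Write $Y_i=q(U_i,x_i)$ with independent uniform variables $U_i$, and let $J^\circ(s)=\#\{i\le m:U_i<sk/m\}$. The difference $J(s)-J^\circ(s)$ has mean zero and is a sum of independent variables bounded by one. By (10), its variance is $O(kw^{-c})$ for $1/k\le s\le1$. Apply Bernstein's inequality at the multiples of $1/k$, and use (27) and its analogue for $J^\circ$ between them. W.h.p., $J-J^\circ=O(k^{1/2}w^{-c})$ on $[s_0,1]$, for all stations and local pairs.

By the Komlós–Major–Tusnády theorem [14] (see [3] for a detailed proof), a uniform sequence and a Brownian sheet $W$ can be constructed so that, w.h.p.,

$$\max_{m\le n}\sup_{0\le v\le1}\Big|\sum_{i\le m}\mathbb I\{U_i<v\}-mv-W(v,m)+vW(1,m)\Big|\le C\log^2n.$$

For large $n$, the local neighborhoods of different stations are disjoint. The theorem can thus be applied at each station, with independent sheets $W_t$. The reflection principle, used on dyadic ranges of $v$, shows that w.h.p.

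$$|W_t(v,m)|\le C\{vm(\log n+|\log v|)\}^{1/2}\quad\text{for all }0<v\le1,\ m=1,\dots,n.\tag{29}$$

In particular, $(k/m)W_t(1,m)=O(k^{1/2}w^{-c})$. We conclude that

$$\xi(s)=k^{-1}W_t(sk/m,m)+O(k^{-1/2}w^{-c}),\qquad s_0\le s\le1.$$

Insert this in (28). The integral $\int_{s_0}^1|g_j'(s)|\,ds/s$ is at most a power of $\log n$. By (29), the range $s<s_0$ contributes $O(k^{-1/2}w^{-c})$ to $G_{t,j}(k,m)$. This proves (14). ∎

**Proof of Lemma 4** − Take a station with $\nabla\gamma(t)\ne0$. By (23)–(25), there is $c_0\in(0,1/3]$ such that, for all candidate pairs and all $u\ge L$,

$$Q'(u)=1/\Lambda'(Q(u))+O(\tau_n^{-c_0}).$$

Choose $\zeta=c_0d/(2d+4)$ and consider a non-local pair. By (A.4), the distance $h'$ from $t$ to its $m$th neighbor is at least $c\tau_n^{-\zeta/d}$. The convex set $K=E\cap\bar B(t,h')$ contains $B(t,ch')$, so the oscillation of $1/\gamma$ on $K$ is at least $ch'$.

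Let $\delta$ be a small constant multiple of $\tau_n^{-\zeta/d}$. Let $z_0$ minimize $1/\gamma$ on $K$. By connectedness, there is $z_1\in K$ with $1/\gamma(z_1)=1/\gamma(z_0)+\delta$. Shrink $B(t,ch')$ towards $z_0$ and towards $z_1$. This gives two open balls of radius $c\delta$ inside $K$, on which $1/\gamma$ is within $\delta/3$ of its value at $z_0$ and $z_1$ respectively. By (A.4), each contains at least $cn\delta^d$ neighbors.

For $0\le y\le C\log n$, we have $\delta y=o(1)$. The weight $\pi_i(y)$ of each of these neighbors is therefore at least a constant times the largest weight. Each ball thus has $\pi$-mass at least $c\delta^d$, and $V(y)\ge c\delta^{d+2}$.

By (25), the function $u\mapsto1/\Lambda'(Q(u))$ is non-decreasing, with derivative at least $c\delta^{d+2}$ on $[L,L+2]$. With $F_1,F_2$ independent standard exponential variables, (9) gives

$$\bar\gamma_2-\bar\gamma_1=\mathbb E\{Q'(L+F_1+F_2)-Q'(L+F_1)\}\ge c\tau_n^{-c_0/2}-C\tau_n^{-c_0}.$$

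The noise in (13) is $O(\tau_n^{-1/3})$. Hence, w.h.p., $D_n\ge c\tau_n^{-c_0/2}\geq c/\tau_n$ at all non-local pairs. ∎

**Proof of Lemma 5** − (i) The first claim is the scaling property of the Brownian sheet. Between $z$ and $z'$ in $I$, the increment of $W_t(s\kappa/\mu,\mu)$ has variance at most $Cs|z-z'|$. The second claim follows from Minkowski's inequality, since $\int_0^1|g_j'(s)|s^{-1/2}ds<\infty$.

(ii) The stations are independent, so fix $t$. The variable $\kappa G_{t,j}(\kappa,\mu)$ is the Wiener integral of $(v,v')\mapsto\psi_j(v\mu/\kappa)$ over the rectangle $(0,\kappa/\mu)\times(0,\mu)$, where

$$\psi_j(v)=\int_v^1p_j(s)\frac{ds}s-p_j(v).$$

Suppose that a linear combination of the $\psi_j$ vanishes identically. The same combination $p$ of the $p_j$ then solves $p'=-p/v$. Being integrable, it is zero. Distinct log-gamma densities have different orders of magnitude at $0$, so all the coefficients vanish.

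By analyticity, a non-trivial combination of the $\psi_j$ is therefore non-zero almost everywhere. The corresponding integrand has the whole rectangle as its support. Distinct points $z,z'$ have distinct rectangles, which proves the claim.

(iii) We may assume $\delta\le1$. By (i) and Kolmogorov's criterion, the $0.45$-Hölder norm of $\tilde X$ on $I$ has moments of all orders. It thus exceeds $\delta^{-0.05}$ with probability at most $C\delta$. Take a grid of mesh $\delta^{7/3}/(1+M)$, which has at most $C(1+M)^2\delta^{-14/3}$ points. Outside the exceptional event, $\inf_I|\tilde X+\varphi|\le\delta$ implies $|\tilde X+\varphi|\le C\delta$ at some grid point. The density of $\tilde X(z)$ is bounded uniformly on $I$, so this has probability at most $C\delta^5$ at each point. A union bound completes the proof. ∎
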